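# Annealing from Weak Poincaré Inequalities up to the Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Hamiltonian on $N$ spins has range $O(N)$, and that its Gibbs measures at all inverse temperatures in $[0,1]$ satisfy a weak Poincaré inequality with polynomial constant and weakness $\varepsilon$. We prove that this guarantees a cooling schedule of polynomial length and vanishing total variation error if and only if $\varepsilon=o(\sqrt{\log N/N})$. The exponent $1/2$ cannot be improved for Ising models with external fields and unbounded couplings, nor, for general Hamiltonians, by allowing the schedule to reheat. Simulated tempering attains error $O(\varepsilon)$ under the same hypothesis.

## 1 Introduction

We ask how strong a weak Poincaré inequality must be before it forces simulated annealing to succeed. A Hamiltonian $H:\{0,1\}^N\to\mathbb R$ has *range* $\max H-\min H$ and Gibbs measures
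$$\mu_\beta(x)\propto e^{\beta H(x)}.$$
We scale $H$ so that the target is $\mu_1$. A *schedule* is a sequence $\beta_1,\dots,\beta_T\ge0$, which may depend on $H$ but not on the run. It is *cooling* if it is nondecreasing. Simulated annealing starts from a uniform configuration and makes one Glauber update for $\mu_{\beta_t}$ at step $t$. Its *error* is the total variation distance from its output to $\mu_1$.

A measure $\mu$ satisfies a $(\rho,\varepsilon)$-*weak Poincaré inequality* if
$$\operatorname{Var}_\mu f\le\rho\,\mathcal E_\mu(f)+\varepsilon\|f\|_\infty^2\quad\text{for all }f,\tag{1}$$
where $\mathcal E_\mu$ is the Dirichlet form of Glauber dynamics. We call $H$ *$(\rho,\varepsilon)$-admissible* if (1) holds for every $\mu_\beta$ with $0\le\beta\le1$.

Du, Huang, Mohanty and Rajaraman [DHMR26] prove that annealing samples from the Sherrington–Kirkpatrick (SK) model throughout its high-temperature phase. They establish (1) and then apply a general theorem of [HMRW24], which for range $O(N)$ bounds the error by $O(N\sqrt\varepsilon)$. This calls for $\varepsilon\ll N^{-2}$, and so for covariance bounds with polynomially small failure probability. They also point out that the earlier inequality of [DLSS26], with $\varepsilon=o(1)$, is too weak for this purpose.

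Our main result determines how far this step can be improved. Throughout, $\rho,R\ge1$, $0<\varepsilon\le1$, and $N$ is sufficiently large.

**Theorem 1.1.** *There are absolute constants $c,C>0$ for which the following hold.*

*(a) If $H$ is $(\rho,\varepsilon)$-admissible with range at most $R$, and $T\ge(2\rho R/\varepsilon)^{12}$, then some cooling schedule with at most $T$ steps has error at most*
$$C\varepsilon\left(1+\sqrt{R/\log T}\right).$$

*(b) If $\varepsilon\ge N^{-0.9}$ and $N\le T\le e^{cN}$, there is an $(N^5,\varepsilon)$-admissible $H$ with range at most $CN$ for which every cooling schedule with at most $T$ steps has error at least*
$$1-\exp\left(-c\,\varepsilon\sqrt{N/\log T}\right)-\frac1N.$$

Thus, for linear range and polynomial $\rho$, the threshold for polynomial time is $\varepsilon\asymp\sqrt{\log N/N}$. Above it, for $\varepsilon=o(1)$, the worst-case time needed to reach error $1/4$ is $\exp(\Theta(\varepsilon^2N))$.

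The schedule in (a) depends on $H$. Small uniform temperature steps, as used in [DHMR26], attain the same exponent if one spends polynomially longer at each temperature.

**Proposition 1.2.** *Let $H$ be $(\rho,\varepsilon)$-admissible with range at most $R$ and $\varepsilon\le1/16$. Annealing from $0$ to $1$ with gaps at most $1/R$, and $m\ge2\rho R^2/\varepsilon^3$ updates per temperature, has error at most $9\varepsilon\sqrt{R\log(1/\varepsilon)}$.*

One might hope to do better for pairwise interactions and the constant $\rho=O(N)$ of [DHMR26]. The exponent does not change.

**Theorem 1.3.** *Fix $0<\alpha<1/2$ and $0<\gamma<1/2-\alpha$. There is a $(30N,N^{-\alpha})$-admissible Ising Hamiltonian with external field, whose coefficients have total absolute value at most $2N$, for which every cooling schedule with at most $\exp(N^\gamma)$ steps has error $1-o(1)$.*

Some couplings and fields in this example have order $\sqrt N$. For general Hamiltonians, we can also dispense with monotonicity.

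**Theorem 1.4.** *Fix $0<\alpha<1/2$ and $0<\gamma<(1/2-\alpha)/2$. There is a $(30N,N^{-\alpha})$-admissible $H$ with range at most $2N$ for which every schedule with values in $[0,1]$ and at most $\exp(N^\gamma)$ steps has error $1-o(1)$.*

The obstruction disappears once the temperature may respond to the configuration.

**Theorem 1.5.** *Let $H$ be $(\rho,\varepsilon)$-admissible with range at most $R$ and $\varepsilon\le1/16$. Given these parameters and an oracle for $H$, simulated tempering with estimated weights samples from $\mu_1$ with error at most $9\varepsilon$, in expected time $\operatorname{poly}(N,\rho,R,1/\varepsilon)$.*

These results describe what follows from admissibility. Our examples are not SK instances, and they give no lower bound for that model.

### 1.1 Technical overview

Inequality (1) permits traps of total mass about $\varepsilon$ at each temperature. The traps may change as the system cools. An old trap can lose nearly all of its equilibrium mass while keeping the runs that entered it. The error of annealing is therefore about $\varepsilon$ times the number of generations of traps.

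For the upper bound, we jump over an interval of inverse temperatures of length about $\sqrt{\log T/N}$. The intermediate measures have $\chi^2$-divergence at most $\sqrt T$ from the measure at the cold end. A function smoothed by a long run at the cold end then has small Dirichlet form throughout the interval. By (1), its median barely moves across the interval, so the whole jump costs only $O(\varepsilon)$.

For the lower bounds, we use a *thermometer*: a block of about $N$ spins in a uniform field, whose sum $M$ tracks the temperature. In $T$ steps, $M$ does not move against its drift by more than about $\sqrt{N\log T}$. This leaves room for about $\sqrt{N/\log T}$ successive dead ends, each entered with probability of order $\varepsilon$.

In the Ising example, each dead end comes from two mutually exclusive spins. The thermometer forces one of them to turn on, and a small register makes the wrong choice rare. A third spin penalizes the wrong choice only after it has frozen.

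### 1.2 Related work

**Weak Poincaré inequalities and annealing.** Weak Poincaré inequalities were studied by Röckner and Wang [RW01] and applied to annealing by Huang, Mohanty, Rajaraman and Wu [HMRW24]. Applications to the SK model appear in [DLSS26, DHMR26, HLY26]. For that model, a spectral gap throughout the high-temperature phase has also been announced [Ope26].

The closest general work is by He, Jiang, Lei, Wang and Zhang [HJLWZ26], who analyze annealing through a discrete transport action. They connect (1) to a weak form of that action and to a large set with good restricted conductance. Our Lemma 2.2 expresses the latter phenomenon in terms of functions. We do not know of an earlier lower bound for annealing under admissibility with $\varepsilon=o(1)$.

**Our techniques.** Short cooling schedules built from convexity of the free energy are due to Štefankovič, Vempala and Vigoda [SVV09]. The use of small Dirichlet forms after a long run, without mixing, is central to [LMRRW24]. Annealing as descent through a tree with dead ends is the picture of Aldous and Vazirani [AV94].

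Simulated tempering was introduced by Marinari and Parisi [MP92]. We estimate its weights one level at a time, as in [GLR18]. The idea that backtracking prevents errors from accumulating goes back to Sinclair and Jerrum [SJ89].

**Organization.** Section 2 collects basic tools, and Section 3 proves Proposition 1.2. Section 4 proves Theorem 1.1, Section 5 proves Theorem 1.3, and Section 6 proves Theorems 1.4 and 1.5. Appendix A verifies that the examples are admissible.

### 1.3 Future directions

**Bounded interactions.** The SK interaction matrix has bounded operator norm, and ours does not.

*Problem 1.* Is the critical exponent still $1/2$ for Ising models with bounded fields and bounded operator norm?

**Reheating.** Theorem 1.4 finds the exponent but not the exact running time.

*Problem 2.* Does Theorem 1.1(b) hold for non-monotone schedules?

### 1.4 AI methodology

This paper was written by an AI model. Its proofs have not been refereed or machine-checked.

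## 2 Preliminaries

### 2.1 Notation

The constants $c,C>0$ may change from line to line. We write $s(x)=1/(1+e^{-x})$, and $|z|$ for Hamming weight. An Ising Hamiltonian is a multilinear polynomial of degree two. Passing from $\{0,1\}$ spins to $\{\pm1\}$ spins does not increase the total absolute value of its coefficients.

The *local field* of a spin is the change in $H$ when that spin goes from $0$ to $1$. Step $t$ of annealing draws a uniform site and an independent uniform $U_t\in[0,1]$. It sets that site to $1$ exactly when $U_t<s(\beta_t\cdot\text{local field})$.

### 2.2 Weak Poincaré inequalities

We use the variational formulas
$$\operatorname{Var}_\mu f=\min_{a\in\mathbb R}\mathbb E_\mu(f-a)^2,\qquad \mathcal E_\mu(f)=\frac1N\sum_{i=1}^N\min_{g_i}\mathbb E_\mu(f-g_i)^2,\tag{2}$$
where $g_i$ does not depend on $x_i$. A measure has *Poincaré constant* $\rho$ if (1) holds with $\varepsilon=0$. By the Efron–Stein inequality, product measures have constant $N$. The following perturbation facts are standard; see also [HMRW24].

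**Lemma 2.1.** *Suppose that $\pi$ has Poincaré constant $\rho$.*

1. *If $\pi=\mu(\cdot\mid G)$ and $\mu(G^c)\le\delta$, then $\mu$ satisfies (1) with $(\rho,4\delta)$.*
2. *If $d_{\rm TV}(\mu,\pi)\le\delta$, then $\mu$ satisfies (1) with $(\rho,8\rho\delta)$.*
3. *If $d\mu/d\pi$ varies by a factor at most $\lambda$, then $\mu$ has Poincaré constant $\lambda\rho$.*

*Proof.* All minimizers in (2) may be taken bounded by $\|f\|_\infty$. For the first claim, (2) gives $\mu(G)\mathcal E_\pi(f)\le\mathcal E_\mu(f)$ and $\operatorname{Var}_\mu f\le\mu(G)\operatorname{Var}_\pi f+4\delta\|f\|_\infty^2$. For the second, each quantity in (2) changes by at most $4\delta\|f\|_\infty^2$. The third is immediate from (2). ∎

**Lemma 2.2.** *Suppose that $\mu$ satisfies (1) and $\mathcal E_\mu(\psi)\le\varepsilon\eta^2/\rho$. Then $\mu(|\psi-\operatorname{med}_\mu\psi|\ge\eta)\le4\varepsilon$.*

*Proof.* Let $f$ be $(\psi-\operatorname{med}_\mu\psi)/\eta$, truncated to $[-1,1]$. Truncation does not increase the Dirichlet form, so $\operatorname{Var}f\le2\varepsilon$. Since $0$ is a median of $f$, we have $\mathbb Ef^2\le2\operatorname{Var}f$. Apply Markov's inequality. ∎

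### 2.3 Simulated annealing

Let $P_\beta$ be the Glauber kernel of $\mu_\beta$, and write $\mathcal E_\beta$ for its Dirichlet form. The kernel is an average of projections, so its spectrum lies in $[0,1]$. Hence
$$\mathcal E_\beta(P_\beta^m\phi)\le\frac1{2m}\quad\text{whenever }0\le\phi\le1.\tag{3}$$
If we make $m$ updates at each of $\beta^{(1)}<\dots<\beta^{(L)}=1$, with $\beta^{(0)}=0$, then the triangle inequality gives
$$\text{error}\le\sum_{j=1}^Ld_{\rm TV}\left(\mu_{\beta^{(j-1)}}P_{\beta^{(j)}}^m,\ \mu_{\beta^{(j)}}\right).\tag{4}$$
The function $F(\beta)=\log\sum_xe^{\beta H(x)}$ is convex on $\mathbb R$, and $F'$ increases by at most $R$ in total.

The next lemma describes the thermometer. Let $M_t$ be the sum of $n$ designated spins after step $t$. Let $g_t$ be the probability that step $t$ writes a $1$, given the past and given that it selects a designated spin. Set
$$\bar M_0=n/2,\qquad\bar M_t=(1-1/N)\bar M_{t-1}+ng_t/N.\tag{5}$$

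**Lemma 2.3.** $\Pr[\max_{t\le T}|M_t-\bar M_t|>y\sqrt N]\le CTe^{-cy^2}$.

*Proof.* We have $M_t-\bar M_t=(1-1/N)^t(M_0-n/2)+\sum_{i\le t}(1-1/N)^{t-i}\xi_i$, where the $\xi_i$ are martingale differences bounded by $2$. Apply Azuma's inequality and a union bound. ∎

## 3 Warmup: Annealing with small temperature steps

*Proof of Proposition 1.2.* Fix $j$ and $0\le\phi\le1$, and put $\psi=P_{\beta^{(j)}}^m\phi$. For $\beta\in[\beta^{(j-1)},\beta^{(j)}]$, we have $\mu_\beta\le e\mu_{\beta^{(j)}}$. By (2) and (3), $\mathcal E_\beta(\psi)\le e/(2m)$.

Lemma 2.2 now shows that $\psi$ is within $\varepsilon/R$ of its $\mu_\beta$-median outside a set $S$ with $\mu_\beta(S)\le4\varepsilon$. Writing $X=H-\mathbb E_\beta H$, we get
$$\left|\tfrac{d}{d\beta}\mathbb E_\beta\psi\right|=\left|\mathbb E_\beta[X(\psi-\operatorname{med}\psi)]\right|\le\varepsilon+\mathbb E_\beta[|X|\mathbf 1_S].$$

For $y>0$, let $\Delta_y(\beta)=F(\beta+y)-2F(\beta)+F(\beta-y)$. The numbers $\mathbb E_\beta e^{\pm yX}$ are at least $1$ and have product $e^{\Delta_y(\beta)}$. Therefore $\mathbb E_\beta e^{y|X|}\le2e^{\Delta_y(\beta)}$. Jensen's inequality on $S$ gives
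$$\mathbb E_\beta[|X|\mathbf 1_S]\le\frac{\mu_\beta(S)}y\log\frac{2e^{\Delta_y(\beta)}}{\mu_\beta(S)}\le\frac{4\varepsilon}y\left(\log\frac1\varepsilon+\Delta_y(\beta)\right).$$

This bound does not depend on $\phi$, so integrating over the $j$th interval bounds the $j$th term of (4). Finally, $\int\Delta_y\le y^2\int F''\le y^2R$. Sum over $j$ and choose $y=\sqrt{\log(1/\varepsilon)/R}$. ∎

## 4 The optimal error of a cooling schedule

### 4.1 Proof of Theorem 1.1(a)

We may assume $\varepsilon\le1/16$. The following lemma bounds the cost of one large jump.

**Lemma 4.1.** *Let $[\bar\beta-\ell,\bar\beta]\subseteq[0,1]$ satisfy*
$$\ell\,\big(F'(\b\beta)-F'(\bar\beta-2\ell)\big)\le B,\tag{6}$$
*where the first derivative is evaluated at the right endpoint $\bar\beta$. If $m\ge e^B\rho^2R^4\varepsilon^{-6}$, then $d_{\rm TV}(\mu_{\bar\beta-\ell}P_{\bar\beta}^m,\mu_{\bar\beta})\le14\varepsilon$.*

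*Proof of Theorem 1.1(a).* Put $B=\frac12\log T$. Starting from $[0,1]$, repeatedly bisect every interval that violates (6).

At most $1/\ell$ intervals of length $\ell$ are bisected. Their doubles $[\bar\beta-2\ell,\bar\beta]$ overlap at most twofold, so their number is also at most $2R\ell/B$. Summing the smaller bound over dyadic $\ell$, we end with at most $1+6\sqrt{R/B}$ intervals.

Make $\lceil\sqrt T\rho^2R^4\varepsilon^{-6}\rceil$ updates at each right endpoint. This uses at most $14\sqrt T\rho^2R^{9/2}\varepsilon^{-6}\le T$ steps. Lemma 4.1 and (4) bound the error. ∎

*Proof of Lemma 4.1.* Fix $0\le\phi\le1$ and put $\psi=P_{\bar\beta}^m\phi$. For $\beta$ in the interval, convexity and (6) give
$$\mathbb E_{\bar\beta}\left(\frac{d\mu_\beta}{d\mu_{\bar\beta}}\right)^2=e^{F(2\beta-\bar\beta)-2F(\beta)+F(\bar\beta)}\le e^B.$$
Let $h=\frac1N\sum_i(\psi-\mathbb E_{\bar\beta}[\psi\mid x_{-i}])^2$. Then $0\le h\le1$, and $\mathbb E_{\bar\beta}h\le1/(2m)$ by (3). By (2) and Cauchy–Schwarz,
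$$\mathcal E_\beta(\psi)\le\mathbb E_\beta h\le\sqrt{e^B/(2m)}\le\varepsilon\eta^2/\rho,\qquad\eta=\varepsilon/R.$$
So Lemma 2.2 applies throughout the interval.

Consider two inverse temperatures in the interval at distance at most $1/R$. Under either measure, their two exceptional sets have total mass at most $4\varepsilon(1+e)<1$. Some configuration avoids both, so the two medians of $\psi$ differ by at most $2\eta$.

At most $2R$ such steps cross the interval, so the medians at its endpoints differ by at most $4\varepsilon$. At each endpoint, the mean is within $\eta+4\varepsilon\le5\varepsilon$ of the median. Hence $|\mathbb E_{\bar\beta-\ell}\psi-\mathbb E_{\bar\beta}\psi|\le14\varepsilon$. Since $\mathbb E_{\bar\beta}\psi=\mathbb E_{\bar\beta}\phi$, this is the claim. ∎

### 4.2 Proof of Theorem 1.1(b)

Set
$$q=\lceil13/\varepsilon\rceil,\quad n=N-2q,\quad D=8\lceil\sqrt{N\log T}\rceil,\quad K=\lfloor n/(11D)\rfloor.$$
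For small enough $c$, we have $K\ge1$. The thresholds $\theta_j=\lceil0.6n\rceil+jD$, for $0\le j\le K$, are at most $0.7n$.

A configuration consists of a thermometer $u\in\{0,1\}^n$, with $M=|u|$, and a register $z\in\{0,1\}^{2q}$. Split the coordinates of the register into groups $0$ and $1$, each of size $q$. On each group, fix a $2$-regular graph consisting of a triangle and a cycle of length $q-3$.

In group $j\bmod2$, let $\mathcal S_j$ consist of the indicator vectors of the vertices and edges of the triangle. Define $\mathcal L_j$ in the same way from the long cycle. The set $\mathcal Z(M)$ of permitted register values contains:

- the vector $0$, if $M\le\theta_0$, $M\ge\theta_K$, or $M$ equals a threshold;
- the set $\mathcal L_j$, if $j<K$ and $\theta_j\le M\le\theta_{j+1}$;
- the set $\mathcal S_j$, if $j<K$ and $\theta_j\le M<\theta_{j+1}$.

Thus the long cycle leads to the next threshold, while the triangle stops one level short. Define
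$$H(u,z)=\begin{cases}M-10|z|\log N,&M<0.58n,\\ M-100N\cdot\mathbf 1\{z\notin\mathcal Z(M)\},&M\ge0.58n.\end{cases}\tag{7}$$
The range of $H$ is $O(N)$. We call the configurations that pay the penalty $100N$ *walls*. The next lemma is proved in Appendix A.1.

**Lemma 4.2.** *The Hamiltonian (7) is $(N^5,\varepsilon)$-admissible, and $\mu_1(M>0.7n)\ge1-e^{-cN}$.*

It remains to show that every cooling schedule satisfies
$$\Pr[M_T>0.7n]\le(1-3/q)^K+o(1/N).\tag{8}$$
This suffices because $K/q\ge c\varepsilon\sqrt{N/\log T}$.

*Step 1: the thermometer rarely moves against its drift.* Where the dependence of (7) on $z$ does not change with $M$, the probabilities of increasing and decreasing $M$ have ratio $e^\beta(n-M)/M$.

Suppose that this ratio is at most $e^{-y}$ in an interval of $w$ levels. Then $e^{yM}$ is a supermartingale there. A union bound over starting times shows that an upward crossing has probability at most $Te^{-y(w-2)}$. The same holds for downward crossings when the ratio is at least $e^y$.

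*Step 2: the walls hold.* Initially $M\le0.54n$, except with probability $e^{-cN}$. By Step 1, it is exponentially unlikely that $M$ crosses $[0.55n,0.57n]$ upward while $\beta_t<0.1$. Once $\beta_t\ge0.1$, each step enters a wall with probability at most $e^{-9N}$. Up to an exponentially small error, we may therefore use the chain that rejects every move into a wall.

*Step 3: each triangle is chosen with probability $3/q$.* To pass level $\theta_j$, this chain must first visit a state with $M=\theta_j$ and $z=0$. Condition on the history up to the first such visit. Let $\sigma_j$ be the first time that $M=\theta_{j+1}-1$.

Until $\sigma_j$, record only $(u,|z|)$ whenever $M\ge\theta_j$ and $z\in\mathcal L_j\cup\mathcal S_j$. At all other times, record the whole state. Each unrecorded excursion of $z$ starts from $0$, at a uniform vertex of the graph, and stays in that vertex's component.

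Both components are $2$-regular, and both are permitted at the same levels below $\theta_{j+1}$. So the transition probabilities of the record do not depend on the component. Given the record and $\sigma_j\le T$, the register at time $\sigma_j$ lies in $\mathcal S_j$ with probability exactly $3/q$.

Consequently, the probability of reaching every $\sigma_j$ with $z\in\mathcal L_j$ is at most $(1-3/q)^K$.

*Step 4: the choice is permanent.* Let $\beta_j^*$ solve $ns(\beta_j^*)=\theta_j+D/2$. The function $\log(M/(n-M))$ has derivative at least $4/n$, so we may use Step 1 with $y=D/n$. Except with probability $2T^{-10}$, both of the following hold:

- $M$ does not cross $[\theta_j+3D/4,\theta_{j+1}-1]$ upward while $\beta_t\le\beta_j^*$;
- $M$ does not cross $[\theta_j,\theta_j+D/4]$ downward while $\beta_t\ge\beta_j^*$.

The first statement and monotonicity give $\beta_t>\beta_j^*$ from time $\sigma_j$ on. By the second, $M$ never returns to $\theta_j$. A register in $\mathcal S_j$ at time $\sigma_j$ therefore stays there and keeps $M<\theta_{j+1}$. A union bound over $j$, together with Step 3, proves (8). ∎

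## 5 Lower bounds for Ising models

In this section we prove Theorem 1.3. Put $B=20N^\gamma$ and $\tau=N^{-1/2}$, and set
$$D=B/\tau,\quad K=\lfloor N/(100D)\rfloor,\quad r=\lceil\log_2(20N^\alpha)\rceil,\quad p=2^{-r}.\tag{9}$$
There are $K$ gadgets, each with $k=r+3$ spins: three bits $a_j,b_j,d_j$ and a register $z_j\in\{0,1\}^r$. The other $n=N-Kk$ spins form the thermometer $u$, with $M=|u|$.

For $1\le j\le K$, let $\theta_j=0.6n+8Dj$ and $h_j=\tau(M-\theta_j)$. Define
$$H=M+\sum_{j=1}^K\Big[(a_j+b_j)h_j+d_j(h_j-4B)-2\sqrt N\,b_j\big(a_j+d_j+|z_j|\big)\Big].\tag{10}$$
This is an Ising Hamiltonian whose coefficients have total absolute value $n+O(Nk/B)\le2N$. We will use that $\theta_K+4D\le0.7n$, that $\tau K\le1/(100B)$, and that $Kp\ge N^c$.

Call $a_j,b_j,d_j$ *switches*, with thresholds $\theta_j,\theta_j,\theta_j+4D$ respectively. Say that $b_j$ *conflicts* with every other spin of its gadget. If $A$ switches equal $1$, each thermometer spin has local field $1+\tau A=1+o(1)$.

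**Lemma 5.1.** *The Hamiltonian (10) is $(30N,N^{-\alpha})$-admissible. Under $\mu_1$, with probability $1-o(1)$, every $a_j$ equals $1$.*

We defer the proof to Appendix A.2.

Fix a cooling schedule with $T\le e^{B/20}$, and let $t_0$ be the number of steps with $\beta_t<0.1$. After $t_0$, modify the chain so that a local field at least $B$ forces the value $1$, and a local field at most $-B$ forces the value $0$. This changes the run with probability at most $Te^{-B/10}=o(1)$. We analyze the modified chain, which obeys three rules after $t_0$:

- A spin is never set to $1$ while a conflicting spin equals $1$.
- A switch with threshold $\theta$ is never set to $1$ while $M\le\theta-D$.
- A switch with threshold $\theta$, whose conflicting spins are all $0$, is never set to $0$ while $M\ge\theta+D$.

**Lemma 5.2.** *With probability $1-o(1)$, we have $M_t<0.6n$ for all $t\le t_0$, and $M_{t'}\ge M_t-D$ whenever $t\le t'\le T$ and $M_t\ge0.6n$.*

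Call a gadget *empty* if $a_j=b_j=d_j=0$. Call it *trapped* if $b_j=1$ and all its other spins are $0$.

Let $\ell=\lceil k\log(2k)\rceil$, and continue the sequence of random choices beyond time $T$. A gadget is *ready* if it is empty at time $t_0$, and the next $\ell$ steps that select it all select $z_j$ and cover every coordinate of $z_j$. These steps leave it empty, with a uniform register. Let $J$ be the set of ready gadgets.

Let $\sigma_j$ be the first time $t\ge t_0$ with $M_t\ge\theta_j+3D$, or $T$ if there is none. Inspect a ready gadget at time $\sigma_j$, or at the end of its $\ell$ initial steps if that is later. Let $E_j$ be the event that either it is trapped, or it is empty with $z_j=0$ and its next selected spin is $b_j$.

**Lemma 5.3.** *Given $J$, the probability that no $E_j$ with $j\in J$ occurs is at most $(1-pk^{-4})^{|J|}$.*

*Proof of Theorem 1.3.* On the event of Lemma 5.2, all switches have negative local field up to time $t_0$. So a switch is $0$ at time $t_0$ if its last update had $U_t\ge1/2$, or if it began at $0$ and was not updated. These sufficient conditions are independent events of probability $1/2$.

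The condition on the $\ell$ initial steps has probability at least $\frac12(1-3/k)^\ell\ge k^{-4}$, independently for each gadget. Hence $|J|\ge Kk^{-4}/10$ with probability $1-o(1)$. Since $Kpk^{-8}\to\infty$, Lemma 5.3 shows that some $E_j$ occurs with probability $1-o(1)$.

If $\sigma_j<T$, Lemma 5.2 gives $M\ge\theta_j+2D$ from then on. On $E_j$, the three rules then make the gadget trapped before $a_j$ can turn on, and keep it trapped. If the run ends earlier, or if $\sigma_j=T$, the gadget is empty or trapped at time $T$. In every case the output has $a_j=0$. Comparison with Lemma 5.1 finishes the proof. ∎

### 5.1 Proof of Lemma 5.2

The difficulty is that switches which start at $1$ push the thermometer up and may later turn off. We show that this effect is smaller than the thermometer's own lag.

In (5) we have $g_t=s(\beta_t(1+\tau A_{t-1}))$. By Lemma 2.3, with probability $1-o(1)$,
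$$|M_t-\bar M_t|\le D/10\quad\text{for all }t\le T.\tag{11}$$
For $t\le t_0$ we have $g_t\le0.53$, so $\bar M_t\le0.53n$. This proves the first assertion.

For $t\ge t_0$, let $w_t=(1-1/N)^{t-t_0}$, and let $Y_t$ count the switches not updated since $t_0$. Then $Y_t/w_t$ is a nonnegative martingale with mean $3K$. Since $\tau K\log^2N=o(1)$, the maximal inequality shows that with probability $1-o(1)$,
$$\tau Y_t\le w_t/\log^2N\quad\text{for all }t\ge t_0.\tag{12}$$

Assume (11) and (12). It suffices to prove, by induction on $t'$, that
$$\bar M_{t'}\ge\bar M_t-D/2\quad\text{whenever }t\le t'\text{ and }\bar M_t\ge0.59n.\tag{13}$$

Fix $t_0\le i<t'$, and let $M^*=\max_{v\le i}M_v$. Consider a switch that equals $1$ at time $i$ and has been updated since $t_0$. Its conflicting spins are $0$, and its threshold $\theta$ is below $M^*+D$.

If $\theta\le M^*-2D$, then (11) and the inductive hypothesis give $M\ge\theta+D$ at times $i,\dots,t'-1$. The switch therefore stays at $1$. At most two switches have thresholds in $(M^*-2D,M^*+D)$, so
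$$A_i\le A_{t'-1}+2+Y_i.$$
The schedule is nondecreasing, and $x\mapsto s(\beta(1+x))$ is increasing and $1$-Lipschitz on $x\ge0$. Hence $g_{i+1}\le g_{t'}+\tau(2+Y_i)$.

Substitute this into (5) and use (12). For $t_0<t<t'$, we obtain
$$\frac{\bar M_t}n\le0.53w_t+(1-w_t)g_{t'}+2\tau+\frac{(t-t_0)w_{t-1}}{N\log^2N}.$$
The last term is at most $0.02w_t$ if $t-t_0\le N\log N$, and at most $\tau$ otherwise. Thus
$$\bar M_t/n-3\tau\le\max\{0.55,g_{t'}\}.$$
If $\bar M_t\ge0.59n$, it follows that $ng_{t'}\ge\bar M_t-3n\tau\ge\bar M_t-D/2$. Since $\bar M_{t'}$ is a convex combination of $\bar M_{t'-1}$ and $ng_{t'}$, this proves (13). ∎

### 5.2 Proof of Lemma 5.3

Fix $j\in J$, and drop it from the notation for spins. Condition on the following:

- the state at time $t_0$;
- the later times at which gadget $j$ is selected, and the sites of its $\ell$ initial steps;
- all random choices at later steps that select a spin outside this gadget.

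Until time $\sigma_j$ we have $d=0$. The rest of the system therefore sees the gadget only through its *occupancy* $a+b$. Reveal the occupancy step by step until $\sigma_j$. This determines the evolution of all other spins up to that time.

It also determines every $E_i$ with $i<j$, because $\sigma_i\le\sigma_j$. So it suffices to show that $E_j$ has conditional probability at least $pk^{-4}$.

*Step 1: the hidden chain.* Let $\Gamma$ be the kernel on $\{0,1\}^r$ that resamples one uniform coordinate, and let $\Pi_0$ be the coordinate projection onto $z=0$. At each remaining step that selects the gadget, let $\xi$ be the probability that an unobstructed update of $a$ or $b$ writes $1$. This number is determined by what has been revealed.

The transition weights, multiplied by $k$, are as follows.

| From | To | Weight, acting on $z$ |
|---|---|---|
| empty | empty | $r\Gamma+(3-\xi)I-\xi\Pi_0$ |
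| empty | $a=1$ | $\xi I$ |
| empty | trapped | $\xi\Pi_0$ |
| $a=1$ | $a=1$ | $r\Gamma+(2+\xi)I$ |
| trapped | trapped | $(r+2+\xi)\Pi_0$ |
| either occupied state | empty | $(1-\xi)I$ |

We track the conditional law up to normalization. Let $f(z)$ be the weight of the untrapped state with register $z$, and let $f_*$ be the weight of the trapped state. After the $\ell$ initial steps, $f$ is uniform. Cancelling common factors in the table gives four update rules:

- When the gadget becomes occupied, $f$ is unchanged and $f_*=f(0)$.
- While it stays occupied, $f_*$ is unchanged and $f$ becomes $fP$.
- When it becomes empty, $f$ becomes $f+f_*\delta_0$.
- While it stays empty, $f$ becomes $f\big(P-\frac\xi{k-\xi}\Pi_0\big)$.

Here $P$ denotes a step-dependent kernel $v\Gamma+(1-v)I$ with $r/k\le v\le1$. Since $P(0,0)\ge1/2$, every kernel $Q$ applied to $f$ satisfies
$$\left(1-\tfrac2{k-1}\right)P\le Q\le P\quad\text{entrywise}.\tag{14}$$

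*Step 2: the register is zero often enough.* By these rules, $f$ is a nonnegative combination of vectors $g=\nu Q_1\cdots Q_i$, where $\nu$ is uniform or $\delta_0$. We claim that each such vector has $g(0)\ge k^{-3}p\|g\|_1$. Note that $(1-\frac2{k-1})^\ell\ge2k^{-3}$ for large $k$.

Suppose that $i\le\ell$. Started from either choice of $\nu$, any sequence of resamplings ends at $0$ with probability at least $p$. The claim then follows from (14).

Suppose that $i>\ell$. The last $\ell$ kernels $P$ resample every coordinate with probability at least $1-r(1-1/k)^\ell\ge1/2$. From any start, they end at $0$ with probability at least $p/2$. Applying (14) to these steps proves the claim again.

*Step 3: conclusion.* We have shown that $f(0)\ge k^{-3}p\|f\|_1$ at all times. If the gadget is empty at inspection, then $z=0$ with probability at least $k^{-3}p$. Its next selected spin is independently $b$ with probability $1/k$.

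If it is occupied, then neither $f_*$ nor $\|f\|_1$ has changed since it last became occupied. It is therefore trapped with probability at least $k^{-3}p/2$. In both cases, $E_j$ has probability at least $pk^{-4}$. ∎

## 6 Algorithms that reheat

### 6.1 Proof of Theorem 1.4

We modify (10) so that only one gadget at a time influences the thermometer. Put
$$\Lambda=10\log N,\qquad B=2\Lambda N^\gamma,\qquad\tau=1/(B\sqrt N),$$
and define $D,K,r,p$ by (9). Again $Kp\ge N^c$. We omit $d_j$, so now $k=r+2$. Define $n$, $\theta_j$ and $\ell$ as before.

Let $\chi(x)=\sin(\pi x/2)$ on $[-1,1]$, and $\chi(x)=\operatorname{sign}x$ elsewhere. Set
$$h_j=B\,\chi\!\left(\frac{M-\theta_j}D\right),\qquad\kappa_j=\frac\Lambda2\left(1+\chi\!\left(\frac{M-\theta_j-2D}D\right)\right),$$
$$H=M+\sum_{j=1}^K\Big[a_jh_j+b_j(h_j-\kappa_j)-2B\,b_j\big(a_j+|z_j|\big)\Big].\tag{15}$$
The sum over $j$ is $O(KBk)=o(N)$, so the range is at most $2N$. The next lemma is proved in Appendix A.3.

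**Lemma 6.1.** *Both conclusions of Lemma 5.1 hold for (15).*

Fix any schedule in $[0,1]$ with $T\le\exp(N^\gamma)$. Every thermometer spin has local field $1\pm5\tau$, so $|g_t-s(\beta_t)|\le2\tau$.

Let $m_t$ be the deterministic solution of (5) with $s(\beta_t)$ in place of $g_t$. By Lemma 2.3, with probability $1-o(1)$, we have $|M_t-m_t|\le1/(2\tau)$ for all $t$. On this event,
$$|h_j(M_t)-h_j(m_t)|\le1\quad\text{for all }j,t.\tag{16}$$

Condition on which gadget, if any, each step selects. Fix $j$ and consider only the steps that select gadget $j$. For these steps, put
$$\lambda_t=s(-\beta_th_j(m_{t-1})),\qquad\lambda_t'=e^2\lambda_t+e^{1-B/\Lambda}.$$
Call a step *regular* if $\lambda_t'<U_t<1-\lambda_t'$. Under (16), we have three facts.

1. An update of $a_j$ with $U_t\ge1-\lambda_t/e$ writes $0$. Call such a step a *reset*.
2. An update of $z_j$ with $U_t\ge1/2$ writes $0$.
3. If $a_j=0$ and $z_j=0$, a regular update of $b_j$ writes $1$. No regular step changes a trapped gadget.

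The first two are immediate. For the third, suppose that $\kappa_j=0$ or $\beta_t\Lambda\le1$. Then $b_j$ is set to $0$ with probability at most $e^2\lambda_t$. Otherwise $h_j=B$ and $\beta_t>1/\Lambda$, so this probability is at most $e^{1-B/\Lambda}$. In a trapped gadget, every other spin is set to $1$ with probability at most $s(-\beta_tB)\le\lambda_t$.

We now define an event $E_j$ that depends only on this gadget's initial state and random choices.

Suppose first that $\sum_t\lambda_t<1/100$. Let $E_j$ say that the gadget starts trapped and that all its steps are regular. Since $Te^{1-B/\Lambda}=o(1)$, this has probability at least $p/8$.

Otherwise, let $t_*$ be the last step with $\sum_{t\ge t_*}\lambda_t\ge1/100$. Let $E_j$ require the following sequence, ignoring requirements that fall after time $T$.

- A reset occurs at or after $t_*$. This has probability at least $c/k$.
- After the first such reset, the next $\ell$ steps select $z_j$ and cover it, and the last update of each coordinate has $U_t\ge1/2$. This has conditional probability at least $k^{-4}p$.
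- The following step selects $b_j$, and it and all later steps are regular. This has conditional probability at least $1/(2k)$, because $\sum_{t>t_*}\lambda_t<1/100$.

In both cases $\Pr[E_j]\ge cpk^{-6}$. The events $E_j$ are conditionally independent, so one of them occurs with probability $1-o(1)$. Together with (16), it forces $a_j=0$ in the output. Lemma 6.1 completes the proof. ∎

### 6.2 Proof of Theorem 1.5

Subtract a constant so that $|H|\le R$. Let $L=\lceil R\rceil$ and $Z_j=2^{-N}\sum_xe^{jH(x)/L}$. Suppose that for some $J\le L$ we have weights with $w_0=1$ and
$$1/9\le w_jZ_j\le9\qquad(1\le j\le J).\tag{17}$$

The tempering chain on $\{0,\dots,J\}\times\{0,1\}^N$ has stationary law $\pi(j,x)\propto w_je^{jH(x)/L}$. With probability $1/2$ it makes a Glauber update. Otherwise it proposes $j\pm1$ uniformly and applies the Metropolis rule.

At level $0$ we resample $x$ uniformly before every step, so this level becomes a single state $o$. The chain remains reversible. By (17), each level has $\pi$-mass at least $c/L$, and moves between adjacent levels are accepted with probability at least $c$.

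Start at $o$, and before each step stop with probability $\delta=c\varepsilon^3/(\rho L^3)$. Let $\nu$ be the law of the final state. Let $h(y)$ be the probability that the chain started at $y$ visits $o$ before stopping. Reversibility and the strong Markov property give
$$\frac{\nu(y)}{\pi(y)}=\frac{\nu(o)}{\pi(o)}\,h(y).\tag{18}$$

If $P$ is the tempering kernel, then $h(o)=1$, and $h=(1-\delta)Ph$ elsewhere. The Dirichlet form of $h$ is therefore $\langle1-h,Ph-h\rangle_\pi\le\delta$. Writing $h_j=h(j,\cdot)$, with $h_0\equiv1$, we deduce that
$$\mathcal E_{j/L}(h_j)+\mathbb E_{j/L}(h_j-h_{j-1})^2\le CL\delta\le\varepsilon\eta^2/\rho,\qquad\eta=\varepsilon/L.$$

Apply Lemma 2.2 at levels $j-1$ and $j$, and Markov's inequality to $h_j-h_{j-1}$. The three exceptional sets have total $\mu_{j/L}$-mass at most $(4e+4+1)\varepsilon<1$. Consecutive medians thus differ by at most $3\eta$. It follows that
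$$1-8\varepsilon\le\mathbb E_{j/L}h_j\le1\quad\text{for every }j\le J.$$

Since $h\le1$, equation (18) shows that $\nu$ conditioned on level $j$ is within $8\varepsilon$ of $\mu_{j/L}$. It also gives
$$\frac{\nu(\text{level }j)}{\nu(o)}\in\left[\tfrac12w_jZ_j,\ w_jZ_j\right].$$
In particular, every level has $\nu$-mass at least $c/L$.

We can therefore estimate this ratio within a factor $3/2$ from $O(L\log(L/\varepsilon))$ independent runs, with failure probability at most $\varepsilon/(2L)$. This yields $\hat Z_J\in[Z_J/3,3Z_J/2]$. Since $Z_{J+1}/Z_J\in[1/e,e]$, the choice $w_{J+1}=1/\hat Z_J$ extends (17) by one level.

Begin with $w_1=1$ and continue until $J=L$. Then make $O(L\log(1/\varepsilon))$ further runs, and output the configuration of the first that ends at level $L$. The total probability of a failed estimate, or of no such run, is at most $\varepsilon$. ∎

## Appendix A. Admissibility of the examples

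Let $\nu_\beta$ be the product measure on the thermometer with mean $s(\beta)$ in each coordinate. We use $s(0.11)<0.53$ and $s(1)>0.73$.

### A.1 Proof of Lemma 4.2

*The case $\beta\le0.1$.* Compare $\mu_\beta$ with the product measure whose Hamiltonian is $M-10|z|\log N$. The two have the same weights on $M<0.58n$. Under either measure, the complement has mass at most $2^{2q}\nu_\beta(M\ge0.58n)\le e^{-cN}$. Lemma 2.1(2) applies.

*The case $0.1\le\beta\le1$.* Give $(u,z)$ the weight $\nu_\beta(u)e^{\beta(H-M)}$. For each $u$, the sum of $e^{\beta(H-M)}$ over $z$ lies in $[1,5q]$. The assertion about $\mu_1$ follows from Hoeffding's inequality.

Let $G$ exclude the walls, and also the triangle states with $M\ge0.58n$. Conditioning on $u$ shows that $\mu_\beta(G^c)\le3/q+e^{-N}$. By Lemma 2.1(1), it suffices to prove that $\mu_\beta(\cdot\mid G)$ has Poincaré constant $N^5$.

Let $\omega(u)\in[1,4q]$ be the sum of $e^{\beta(H-M)}$ over the fiber of $G$ above $u$. Let $\mathcal D$ be $N$ times the Dirichlet form (2) of $f$, computed with the unnormalized weights on $G$.

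The conditional law on a fiber is either a product measure, or uniform on a connected set of at most $4q$ points. In the second case, we bound any difference of values along a path in the fiber. In both cases,
$$V:=\sum_u\nu_\beta(u)\omega(u)\operatorname{Var}(f\mid u)\le Cq^2\mathcal D.$$

Put $\bar f(u)=\mathbb E[f\mid u]$. Any two adjacent $u,u'$ share a register value $z$ that lies in both fibers and pays no penalty. For this $z$,
$$(\bar f(u)-f(u,z))^2\le\omega(u)\operatorname{Var}(f\mid u),$$
and likewise for $u'$. The weights $\nu_\beta(u)$ and $\nu_\beta(u')$ differ by a factor at most $e$. Comparing $\bar f(u)$ with $\bar f(u')$ through $z$, the Efron–Stein inequality gives $\operatorname{Var}_{\nu_\beta}\bar f\le C(\mathcal D+nV)$.

The unnormalized variance of $f$ is at most $V+4q\operatorname{Var}_{\nu_\beta}\bar f\le Cq^3n\mathcal D$. So the Poincaré constant is at most $Cq^3N^2\le N^5$. ∎

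### A.2 Proof of Lemma 5.1

Let $\beta_*=100N^{-1/2}\log N$. Given the gadgets, the thermometer spins are independent with mean $s(\beta(1+\tau A))$. Hence, except with probability $e^{-cN}$, we have $M\le0.58n$ if $\beta\le0.1$, and $M\ge0.72n$ if $\beta=1$.

*Step 1: traps are rare for $\beta\ge\beta_*$.* Given $M$, the states of gadget $j$ with $b_j=1$ have total weight at most
$$e^{\beta h_j}(1+e^{-\beta\sqrt N})^{r+2}\le2e^{\beta h_j}.$$
Those with $b_j=0$ have total weight $2^r(1+e^{\beta h_j})(1+e^{\beta(h_j-4B)})$. Therefore
$$\mu_\beta(b_j=1\mid M)\le2p\,s(\beta h_j)\,s(-\beta(h_j-4B)).\tag{19}$$

The $h_j$ are spaced $8B$ apart. For $\beta\ge0.1$, all but one of the bounds (19) are thus at most $2pe^{-B/5}$. For $\beta_*\le\beta\le0.1$ and $M\le0.58n$, all of them are at most $2p/N$. In either case, the subcube $G=\{b_1=\dots=b_K=0\}$ has mass at least $1-4p$.

For $\beta=1$ and $M\ge0.72n$, both (19) and $s(-h_j)$ are at most $e^{-c\sqrt N}$. This proves the assertion about $\mu_1$.

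*Step 2: the chain on $G$ contracts.* Use the weighted Hamming distance in which switches have weight $\sqrt N$ and all other spins have weight $1$. Couple two copies that differ in one spin by using the same random choices. The disagreement disappears with probability $1/N$. We bound $N$ times the expected weight of new disagreements.

A register disagreement creates none. A switch disagreement contributes at most $n\tau/4\le\sqrt N/2$.

For a thermometer disagreement, note that the sum of the unimodal function $s'$ over a grid of spacing $y$ is at most $1/4+1/y$. The thresholds of the free switches are spaced $4D$ apart. The contribution is therefore at most
$$\sqrt N\,\beta\tau\left(\frac14+\frac1{4\beta\tau D}\right)\le\frac12.$$

The expected distance thus contracts by the factor $1-1/(2N)$. Contraction by $1-\delta$ on the edges of a path metric implies a spectral gap of at least $\delta$ [LP17, Theorems 13.1 and 14.6]. So $\mu_\beta(\cdot\mid G)$ has Poincaré constant $2N$. Since $16p\le N^{-\alpha}$, Lemma 2.1(1) settles the case $\beta\ge\beta_*$.

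*Step 3: a gadget in a fixed negative field.* Replace $h_j$ by a negative constant. The gadget's law is then $\pi(b,y)\propto\pi_0(y)\omega(y)^b$, where $y$ collects its other spins, $\pi_0$ is a product measure, and $\omega\le1$. In particular, $\pi(b=0\mid y)\ge1/2$. Hence
$$\operatorname{Var}_\pi f\le2\,\mathbb E_\pi\big(f(b,y)-f(0,y)\big)^2+4\,\pi(b=0)\operatorname{Var}_{\pi_0}f(0,\cdot).$$

The first term is at most $4\,\mathbb E\operatorname{Var}(f\mid y)$. By Efron–Stein, the second is at most four times the sum of the expected conditional variances at the other sites. Poincaré inequalities tensorize, so a product of such gadgets with $\nu_\beta$ has Poincaré constant $4N$.

*Step 4: the case $\beta\le\beta_*$.* Let $\pi$ be obtained from $\mu_\beta$ by replacing $M$ with $ns(\beta)$ inside every $h_j$. Step 3 applies to $\pi$. Moreover, $d\mu_\beta/d\pi\propto e^V$, where
$$|V|=\beta\tau A\,|M-ns(\beta)|\le\frac{3\log N}{B\sqrt N}\,|M-ns(\beta)|.$$
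Hoeffding's inequality gives $\mathbb E_\pi[e^{|V|}\mathbf 1_{|V|>1}]\le N^{-3}$.

Truncating $V$ to $[-1,1]$ therefore changes $\mu_\beta$ by $O(N^{-3})$ in total variation. By Lemma 2.1(3), the truncated measure has Poincaré constant $4e^2N\le30N$. Lemma 2.1(2) finishes the proof. ∎

### A.3 Proof of Lemma 6.1

The gadget terms in (15) total $o(N)$. So again, except with probability $e^{-cN}$, we have $M<0.58n$ if $\beta\le0.1$, and $M\ge0.72n$ if $\beta=1$.

*The case $\beta\le0.1$.* On $M<0.58n$, we have $h_j=-B$ and $\kappa_j=0$ for every $j$. Thus $\mu_\beta$ is exponentially close to a product of the kind treated in Step 3 of Appendix A.2. Apply Lemma 2.1(2).

*The case $\beta\ge0.1$.* The computation behind (19) gives
$$\mu_\beta(b_j=1\mid M)\le2p\,s(\beta h_j)e^{-\beta\kappa_j}.$$
For all but one $j$, either $h_j=-B$ or $\kappa_j=\Lambda$, and the bound is then at most $2p/N$. So $\mu_\beta(G)\ge1-4p$.

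When $\beta=1$ and $M\ge0.72n$, every gadget has $h_j=B$ and $\kappa_j=\Lambda$. This gives the assertion about $\mu_1$.

On $G$, use the coupling and metric from Step 2 of Appendix A.2. A switch disagreement contributes at most $n\tau=o(\sqrt N)$.

A thermometer disagreement affects at most one switch, which contributes at most $\tau\sqrt N=o(1)$. It also changes the local field of every other thermometer spin by at most $CB/D^2$, since $\chi'$ is Lipschitz. This contributes $CnB/D^2=o(1)$.

Hence $\mu_\beta(\cdot\mid G)$ has Poincaré constant $2N$, and Lemma 2.1(1) applies. ∎
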